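# The Computational Threshold of Spherical Sliced Fused Gromov Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical sliced fused Gromov Wasserstein (SSFG) compares two distributions by averaging one-dimensional discrepancies under the best von Mises-Fisher distribution of a given concentration $\kappa$. Finding that distribution is a non-convex problem. We show that, for clouds of $n$ points in $\mathbb R^d$, its approximability changes at $\kappa\asymp\sqrt{d\log n}$. When $\kappa=O(\sqrt{d\log n})$, a stochastic gradient method with restarts approximates the global optimum within $n^\delta$ in polynomial time, for every $\delta>0$. When $\kappa=O(\sqrt d)$, the factor improves to $1+\delta$. When $\kappa/\sqrt{d\log n}$ tends to infinity, however slowly, a fixed polynomial factor is out of reach under the randomized exponential time hypothesis. Finally, SSFG can exceed its uniformly sliced version by a factor $n^{1-\delta}$ inside the tractable range. All results hold for every fusion parameter, including the Wasserstein and Gromov Wasserstein endpoints.

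## 1 Introduction

Sliced discrepancies compare high-dimensional distributions through their one-dimensional projections. Uniform directions are easy to draw, but most of them may be uninformative. Max-slicing [5] uses the best direction instead, at the price of a non-convex search.

Nguyen, Nguyen, Ho, Pham and Bui [15] proposed SSFG as a compromise and used it to regularize autoencoders. Directions are drawn from a von Mises-Fisher (vMF) distribution with fixed concentration $\kappa$, and its location is optimized. They showed that the limits $\kappa\to0$ and $\kappa\to\infty$ recover uniform slicing (SFG) and max-slicing (max-SFG). In their experiments, intermediate values of $\kappa$ gave the best generative quality.

Their complexity estimate does not include the search for the location, which is carried out by a few steps of gradient ascent. This leaves open the question behind the method: how strongly can slices be concentrated on important directions before those directions become too hard to find?

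Earlier lower bounds do not address a finite concentration. Wang, Boedihardjo and Xie [19] proved that exact max-slicing is NP-hard, and Niles-Weed and Rigollet [16] gave statistical-query lower bounds in the spiked transport model. On the algorithmic side, the location problem resembles finding the mode of a kernel density estimate. Quasi-polynomial algorithms for that problem are given in [11, 12]. They take a finite list of kernel centers, whereas here every direction of the sphere is a center. To our knowledge, no efficient algorithm with a global guarantee, and no hardness result at a prescribed concentration, was known for SSFG.

**Contributions.**

**1.** We give an algorithm with a global guarantee for arbitrary point clouds. In polynomial time, it achieves a factor $n^\delta$ for $\kappa=O(\sqrt{d\log n})$ and a factor $1+\delta$ for $\kappa=O(\sqrt d)$. It rests on a dimension-free bound for the probability that stochastic ascent nearly maximizes a Gaussian-smoothed function.

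**2.** We prove that the first of these ranges cannot be enlarged by any unbounded factor. Slightly above it, even a factor $n^{1-\delta}$ is hard.

**3.** We show that polynomial gains over uniform slicing first appear at the same scale. Hence $\sqrt{d\log n}$ is the only scale at which SSFG can both gain a polynomial factor over SFG and be approximated within every $n^\delta$.

**Organization.** Section 2 recalls the discrepancies and the complexity assumption. Section 3 presents the results and the algorithm, and Section 4 concludes. The proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal U$ for the uniform distribution on $\mathbb S^{d-1}$, and $g$ for a standard Gaussian vector in $\mathbb R^d$. The image of $\mu$ under $x\mapsto\theta^\top x$ is $\theta\sharp\mu$. An *$n$-point cloud* is a uniform measure on $n$ points, with repetitions allowed. Throughout, $n,d\ge2$, the letter $C$ denotes universal constants, and
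$$t:=\kappa/\sqrt d .$$

## 2 Background

### 2.1 Spherical sliced fused Gromov Wasserstein

We use the squared ground cost, as in the experiments of [15].

**Definition 1.** For $n$-point clouds $\mu,\nu$ and $\beta\in[0,1]$, let $D(\theta):=\min_\pi J_\theta(\pi)$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$, and
$$J_\theta(\pi):=(1-\beta)\int(\theta^\top(x-y))^2\,d\pi+\beta\iint\Big[(\theta^\top(x-x'))^2-(\theta^\top(y-y'))^2\Big]^2d\pi(x,y)\,d\pi(x',y').$$
Let $\mathrm{vMF}(\epsilon,\kappa)$ have density proportional to $e^{\kappa\epsilon^\top\theta}$ with respect to $\mathcal U$. Then
$$\mathrm{SFG}:=\mathbb E_{\mathcal U}D,\qquad \mathrm{SSFG}(\kappa):=\max_{\epsilon\in\mathbb S^{d-1}}\mathbb E_{\mathrm{vMF}(\epsilon,\kappa)}D,\qquad \mathrm{SSFG}(\infty):=\max D .$$

The last quantity is max-SFG. For $\beta=0$ we have $D(\theta)=W_2^2(\theta\sharp\mu,\theta\sharp\nu)$.

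An algorithm *approximates SSFG within $R$* if, with probability at least $2/3$, its output lies in $[\mathrm{SSFG}/R,\ \mathrm{SSFG}]$. Running times count arithmetic operations and draws from uniform, Gaussian and vMF distributions. Finite precision is discussed at the end of Appendix A.3.

### 2.2 The exponential time hypothesis

The randomized exponential time hypothesis (ETH) states that, for some $\iota_0>0$, no bounded-error randomized algorithm solves 3SAT on $N$ variables in time $2^{\iota_0N}$. By sparsification [9], it suffices to consider formulas with $O(N)$ clauses.

Consider a system of linear equations over $\mathbb F_2$ in $m$ variables, and let $\mathrm{val}(x)$ be the fraction of equations satisfied by $x$. The problem $\mathrm{LIN}(c,s)$ is to distinguish $\max\mathrm{val}\ge c$ from $\max\mathrm{val}\le s$. We use two published reductions.

**Fact 1.** *3SAT with $N$ variables and $O(N)$ clauses reduces in polynomial time to each of the following:*

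*(a) $\mathrm{LIN}(5/8,s)$ with $m=O(N)$, for some constant $s<5/8$ (Bitansky et al. [3]; see [1, Sections 1.1 and 1.2] for this form);*

*(b) $\mathrm{LIN}(c,3/4)$ with $m=N^{1+o(1)}$, for any constant $c\in(3/4,1)$ (Moshkovitz and Raz [13], building on Håstad's test).*

## 3 The computational threshold of spherical slicing

### 3.1 Finding the best slicing distribution

Our first result bounds the cost of the location problem at every concentration.

**Theorem 1.** *There is a randomized algorithm with the following guarantee. Given $n$-point clouds in $\mathbb R^d$, $\beta\in[0,1]$, $\kappa>0$ and $\eta\in(0,1]$, it runs in time $(nd\,e^{t^2})^{C/\eta^3}$. With probability at least $2/3$, it returns a location $\hat\epsilon$ and a number $\hat S$ such that*
$$e^{-\eta(1+t^2)}\,\mathrm{SSFG}(\kappa)\ \le\ \hat S\ \le\ \mathbb E_{\mathrm{vMF}(\hat\epsilon,\kappa)}D\ \le\ \mathrm{SSFG}(\kappa).$$

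The proof is in Appendix A.3. The error is relative, and nothing is assumed about the diameter or separation of the clouds. Three cases deserve mention.

- If $\kappa\le\sqrt{\tau d\log n}$ for a constant $\tau$, then $\eta=\delta/(\tau+2)$ gives a factor $n^\delta$ in polynomial time.
- If $\kappa=O(\sqrt d)$, we obtain a factor $1+\delta$ in polynomial time.
- If $\kappa\le\sqrt d\,(\log n)^{O(1)}$, we obtain a factor $1+\delta$ in quasi-polynomial time.

**The ascent procedure.** The proof reduces the location problem to Gaussian smoothing. Let $w:\mathbb R^d\to[0,1]$ be measurable, and put
$$F(h):=\mathbb E\,w(h+g),\qquad \mathbb B:=\{h:|h|\le t\}.$$
We estimate $\nabla\log F$ by the following routine, in which "accept $x$" means accepting with probability $w(x)$.

> **Grad$(h)$**
> 1. Draw $z\sim\mathcal N(h,I/2)$ and then $x\sim\mathcal N(z,I/2)$. Repeat both draws until $x$ is accepted, and keep $z$.
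> 2. Draw fresh points from $\mathcal N(z,I/2)$ until $d$ of them, $x_1,\dots,x_d$, are accepted.
> 3. Return $v=\frac2d\sum_{i=1}^d(x_i-z)$.

> **Ascent.** Set $h_0=0$. For $j=1,\dots,K$, set
> $$v_j=\mathrm{Grad}(h_{j-1}),\qquad h_j=\mathrm{Proj}_{\mathbb B}\Big(\frac{v_1+\dots+v_j}{\eta j}\Big).$$

The update is a form of dual averaging [14]. The vector $v$ estimates the Föllmer drift at time $1/2$, whose size is controlled by entropy and not by dimension (see [8]). The new point is the following global guarantee.

**Theorem 2.** *Let $\eta\in(0,1]$ and $L\ge1+t^2$, and assume $F\ge e^{-L}$ on $\mathbb B$. Take $K=\lceil132L/\eta^3\rceil$. With probability at least $\exp(-CL\eta^{-2}\log(2/\eta))$, some iterate satisfies*
$$F(h_j)\ge e^{-2\eta(1+t^2)}\max_{\mathbb B}F .$$
*Each call of Grad evaluates $w$ at most $(d+1)e^L$ times in expectation.*

The proof is in Appendix A.2. It compares the algorithm with an imaginary run that draws every gradient at the maximizer of a penalized objective. As in Maurey's empirical method, that run has squared error $O(L/j)$ after $j$ steps, for fixed $\eta$. Global optimality implies that the same error bounds the relative entropy between the next steps of the two runs. The real run therefore follows the imaginary one with probability $e^{-O(L)}$.

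### 3.2 Hardness above the threshold

A *schedule* is a polynomial-time computable function $\kappa(n,d)$ with values in $\mathbb Q_{>0}\cup\{\infty\}$.

**Theorem 3.** *Assume randomized ETH. There is a constant $c_0>0$ with the following property. Fix $\beta\in[0,1]$ and a schedule with $\kappa(n,d)^2\ge\tau(n)\,d\log n$.*

*(a) If $\tau(n)\to\infty$, no randomized polynomial-time algorithm approximates SSFG within $n^{c_0}$.*

*(b) If $\tau(n)\ge(\log n)^\gamma$ for some $\gamma>0$, no such algorithm approximates it within $n^{1-\delta}$, for any $\delta\in(0,1)$.*

*Both statements hold even when $d$ is polylogarithmic in $n$.*

The proof is in Appendix A.5. Theorems 1 and 3 together locate the threshold up to a constant factor.

**Corollary 1.** *Assume randomized ETH, and consider a schedule with $\kappa(n,d)^2=\Theta(\tau(n)\,d\log n)$, where $\tau$ is non-decreasing. Then SSFG can be approximated within $n^\delta$ in polynomial time for every $\delta>0$ if and only if $\tau$ is bounded.*

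**The hard clouds.** Along a direction that encodes a good assignment, one cloud favors even integers and the other favors odd integers. Hidden-direction constructions of this kind appear in [6, 17], and parity constructions for sorted projections appear in [7].

The difficulty here is that the slices are noisy. At $\kappa\asymp\sqrt{md}$, a vMF direction reads each of the $m$ encoded bits with constant noise. We arrange that a good assignment contributes one term of a non-negative sum. The noise then costs a factor $e^{-\zeta m}$ with $\zeta$ as small as we wish, and it cannot cause cancellation.

### 3.3 What concentration gains

The next result shows that the tractable range contains instances on which uniform slicing is far from optimal.

**Theorem 4.** *Let $\beta\in[0,1]$.*

*(a) For all $n$-point clouds,*
$$\mathrm{SFG}\le\mathrm{SSFG}(\kappa)\le\exp\big(Ct\sqrt{\log(nd)}\big)\,\mathrm{SFG}.$$

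*(b) For each $\delta\in(0,1)$ and infinitely many $n$, there are $n$-point clouds in dimension $d=O(\log^3n)$ such that*
$$\mathrm{SSFG}(\kappa)\ge n^{1-\delta}\,\mathrm{SFG}>0\qquad\text{whenever }\kappa\ge20\sqrt{(d\log n)/\delta}.$$

The proof is in Appendix A.6. For $d\le n^{O(1)}$, part (a) limits the gain to $n^{o(1)}$ when $\kappa=o(\sqrt{d\log n})$. At the threshold scale, part (b) gives an almost linear gain, and Theorem 1 recovers all but an arbitrarily small power of it.

**Mixtures of vMF distributions.** The objective of the mixture variant MSSFG in [15] is a sum of terms that each depend on one location. Hence $\mathrm{MSSFG}=\sum_i\alpha_i\,\mathrm{SSFG}(\kappa_i)$, where the $\alpha_i$ are the mixture weights. With a common concentration, as in the experiments of [15], all our results apply to it unchanged.

## 4 Conclusion

We identified $\sqrt{d\log n}$ as the computational threshold of vMF slicing. At this scale, SSFG can be polynomially larger than SFG, and it admits an approximation guarantee that is impossible for max-SFG under randomized ETH. This gives a precise sense in which an intermediate concentration improves on both extremes.

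The results are worst-case, and the exponent in Theorem 1 is too large for direct practical use. We have not determined the largest concentration that allows a constant factor, or whether Theorem 3(b) holds for every $\tau(n)\to\infty$.

## Appendix A Proofs

### A.1 Auxiliary lemmas

Fix $\theta$ and a coupling $\pi$. Let $(X,Y)$ be the centered projections of $(x,y)\sim\pi$, and let $\Delta_1$ be the difference of the projected means. Put
$$U=\mathbb E(X-Y)^2,\qquad V=\mathbb E(X+Y)^2,\qquad Z=\mathbb E(X^2-Y^2)^2,\qquad \Delta_2=\mathbb EX^2-\mathbb EY^2 .$$
The quantities $U,V,Z$ are linear in $\pi$. The quantities $\Delta_1$, $\Delta_2$ and $S:=U+V=2\mathbb EX^2+2\mathbb EY^2$ do not depend on $\pi$.

With $u=X-Y$ and $v=X+Y$, the Gromov Wasserstein integrand is $(u-u')^2(v-v')^2$. Expanding it and using $\mathbb Eu=\mathbb Ev=0$ gives
$$J_\theta(\pi)=(1-\beta)(\Delta_1^2+U)+\beta\,(2Z+2UV+4\Delta_2^2).\tag{1}$$

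Sorting does not minimize (1) in general [2]. Part (a) below uses a linearization in the spirit of [20] instead. Part (b) adapts the pairwise separation argument of [4, 7].

**Lemma 1.** *(a) For $\eta\in(0,1]$, there is a continuous function $\tilde D$ with $D\le\tilde D\le(1+\eta)D$ that can be evaluated in time $O(nd+n^3/\eta)$.*

*(b) Let $\Gamma=(300n^4\sqrt d)^4$. For $\theta\sim\mathcal U$, we have $\max D\le\Gamma D(\theta)$ with probability at least $0.99$. In particular, $\max D\le2\Gamma\cdot\mathrm{SFG}$.*

*Proof.* (a) Let $k=\lceil1/\eta\rceil$. Since $UV=U(S-U)$, each function
$$\pi\mapsto J_\theta(\pi)+2\beta(U-jS/k)^2,\qquad j=0,\dots,k,$$
is affine. Its minimum is therefore an assignment problem. Let $\tilde D(\theta)$ be the least of these $k+1$ minima, so that $\tilde D\ge D$.

For an optimal $\pi$, the grid point $jS/k$ nearest to $U$ is within $\min(U,V)$ of it, because the grid contains $0$ and $S$. It is also within $S/(2k)\le\eta\max(U,V)$. The added term is thus at most $2\beta\eta UV\le\eta D(\theta)$.

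(b) Write $x_i,y_j$ for the points of the clouds. Then $J_\theta(\pi)$ is a non-negative combination of terms $(\theta^\top a)^2$ and $(\theta^\top a)^2(\theta^\top a')^2$. The vectors $a,a'$ are among the at most $3n^4$ vectors $x_i-y_j$ and $x_i-x_{i'}\pm(y_j-y_{j'})$.

For each $a$, we have $\mathbb P(|\theta^\top a|<s|a|)\le s\sqrt d$. Take $s=\Gamma^{-1/4}$. With probability at least $0.99$, all these vectors satisfy $|\theta^\top a|\ge s|a|$. In that case $J_\theta(\pi)\ge s^4J_{\theta'}(\pi)$ for every $\pi$ and every unit vector $\theta'$. Minimizing over $\pi$ finishes the proof. ∎

For a bounded measurable $f\ge0$ on the sphere with $\mathbb E_{\mathcal U}f>0$, and for $y\in\mathbb R^d$, define
$$u(y)=\mathbb E_{\mathcal U}\big[f(\theta)e^{y^\top\theta}\big],\qquad M(y)=\mathbb E_{\mathcal U}e^{y^\top\theta},\qquad p(y)=\frac{u(y)}{M(y)} .$$
Thus $p(\kappa\epsilon)=\mathbb E_{\mathrm{vMF}(\epsilon,\kappa)}f$. Part (b) below is an analytic form of the classical description of vMF as the exit law of Brownian motion with drift (see [10]).

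**Lemma 2.** *(a) For all $h\in\mathbb R^d$,*
$$\frac{|h|^2}2-\frac{|h|^4}{4d}\le\log M(\sqrt d\,h)\le\frac{|h|^2}2 .$$

*(b) Let $\epsilon$ be a unit vector, let $0\le\kappa'\le\kappa$, and let $\omega$ be a uniform unit vector orthogonal to $\epsilon$. There is an angle $\phi\in[0,\pi]$ such that*
$$\mathbb E_\omega\,p\big(\kappa(\epsilon\cos\phi+\omega\sin\phi)\big)\ge p(\kappa'\epsilon).$$
*In particular, $\mathrm{SSFG}(\kappa)$ is non-decreasing in $\kappa$ and is at least $\mathrm{SFG}$.*

*(c) The map $\epsilon\mapsto\log p(\kappa\epsilon)$ is $\kappa$-Lipschitz on the sphere. If $\epsilon^*$ maximizes it, then $p(\kappa\epsilon)\ge e^{-\kappa|\epsilon-\epsilon^*|^2/2}\,p(\kappa\epsilon^*)$.*

*Proof.* (a) The even moments of a coordinate of $\theta\sim\mathcal U$ give
$$M(\sqrt d\,h)=\sum_{k\ge0}\frac{(|h|^2/2)^k}{k!}\prod_{i=0}^{k-1}\Big(1+\frac{2i}d\Big)^{-1}.$$
The product lies between $e^{-k(k-1)/d}$ and $1$, which gives the upper bound. For the lower bound, apply Jensen's inequality to a Poisson variable $k$ of mean $|h|^2/2$, for which $\mathbb E\,k(k-1)=|h|^4/4$.

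(b) Let $\bar u$ be the average of $u$ over the orthogonal maps fixing $\epsilon$, and let $a=\max_{|y|=\kappa}\bar u(y)/M(y)$. The function $\chi=\bar u-aM$ satisfies $\Delta\chi=\chi$, where $\Delta$ is the Laplacian, because each $y\mapsto e^{y^\top\theta}$ does. Moreover, $\chi\le0$ on $\{|y|=\kappa\}$.

At a positive interior maximum we would have $\Delta\chi\le0<\chi$. Hence $\chi\le0$ on the whole ball, and $p(\kappa'\epsilon)\le a$. By its definition, $a$ is one of the averages in the statement.

(c) The function $M$ is radial, and $\log u$ is convex with gradient of norm at most one. This gives the Lipschitz bound. At $\kappa\epsilon^*$ the gradient equals $a\epsilon^*$ for some $|a|\le1$. By convexity,
$$\log u(\kappa\epsilon)-\log u(\kappa\epsilon^*)\ge\kappa a(\epsilon^\top\epsilon^*-1)\ge-\kappa|\epsilon-\epsilon^*|^2/2 .\qquad∎$$

### A.2 Proof of Theorem 2

Put $T=1+t^2$ and $G(z)=\mathbb E\,w(z+g/\sqrt2)>0$.

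**Step 1: the gradient estimator.** The point $z$ kept by $\mathrm{Grad}(h)$ has law
$$P_h(dz)=\frac{G(z)}{F(h)}\,\pi^{-d/2}e^{-|z-h|^2}dz .$$
Given $z$, the $x_i$ are independent with density $w(x)\pi^{-d/2}e^{-|x-z|^2}/G(z)$. This conditional law does not depend on $h$.

The expected number of evaluations of $w$ is
$$\frac1{F(h)}+d\,\mathbb E_{P_h}\frac1G=\frac{d+1}{F(h)},$$
which proves the last claim of the theorem.

Differentiating the Gaussian kernel gives $\mathbb E[v\mid z]=\nabla\log G(z)$. We can differentiate the convolution $F(h)=\mathbb E\,G(h+g/\sqrt2)$ in either factor, and this gives
$$\mathbb Ev=\nabla\log F(h)=2\,\mathbb E_{P_h}(z-h).\tag{2}$$

Let $\ell=\log(1/G(z))$. Given $z$, the density of $y=x_1-z$ is at most $e^\ell$ times that of $\mathcal N(0,I/2)$. For every vector $a$, Jensen's inequality yields
$$a^\top\mathbb E[y\mid z]\le\ell+\frac{|a|^2}4,\qquad \frac12\mathbb E[|y|^2\mid z]\le\ell+\frac d2\log2 .$$
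Taking $a=2\mathbb E[y\mid z]$ shows that $|\mathbb E[y\mid z]|^2\le\ell$. Therefore
$$\mathbb E[|v|^2\mid z]\le4\ell+\tfrac4d(2\ell+d\log2)\le8\ell+3 .$$
For $h\in\mathbb B$ we have $\mathbb E\ell\le\log\mathbb E_{P_h}[1/G]=\log(1/F(h))\le L$. Hence
$$\mathbb E|v|^2\le11L.\tag{3}$$

**Step 2: one function controls both error and entropy.** Let $h^*$ maximize $\Phi(h)=\log F(h)-\eta|h|^2/2$ on $\mathbb B$. Define
$$v^*=\nabla\log F(h^*),\qquad\psi(h)=h^\top v^*-\frac\eta2|h|^2,\qquad R(h)=\psi(h^*)-\psi(h)+|h-h^*|^2 .$$
The functions $\Phi$ and $\psi$ have the same gradient at $h^*$, and $\psi$ is concave. So $h^*$ also maximizes $\psi$ on $\mathbb B$. Thus $R\ge0$ on $\mathbb B$, and
$$h^*=\mathrm{Proj}_{\mathbb B}(v^*/\eta)=v^*/\lambda,\qquad\lambda:=\max(\eta,|v^*|/t).$$

The function $\log F(h)+|h|^2/2=\log\mathbb E[w(g)e^{h^\top g}]$ is convex. Its tangent inequality at $h^*$ gives
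$$\Phi(h)\ge\Phi(h^*)-R(h).\tag{4}$$
On the other hand, for $h\in\mathbb B$, identity (2) and the global optimality of $h^*$ give
$$\begin{aligned}\mathrm{KL}(P_{h^*}\|P_h)&=\log F(h)-\log F(h^*)-(h-h^*)^\top v^*+|h-h^*|^2\\&=\Phi(h)-\Phi(h^*)+R(h)\ \le\ R(h).\end{aligned}\tag{5}$$

We now bound $R$ in two ways. First, $R\le2t|v^*|+\frac92t^2$ on $\mathbb B$. Since $|v^*|\le\lambda t$, and $|v^*|\le\sqrt{11L}$ by (2) and (3), we obtain
$$R\le\min\{12L,\ 7\lambda T/\eta\}\quad\text{on }\mathbb B.\tag{6}$$

Second, suppose that $h=\mathrm{Proj}_{\mathbb B}(\bar v/\eta)$ for some vector $\bar v$. Then $h=\bar v/\lambda'$ with $\lambda'=\max(\eta,|\bar v|/t)$. We have
$$\lambda(h-h^*)=\bar v-v^*+(\lambda-\lambda')h,\qquad|\lambda-\lambda'|\le|\bar v-v^*|/t,$$
and so $|h-h^*|\le2|\bar v-v^*|/\lambda$. Moreover, $h$ maximizes $x\mapsto x^\top\bar v-\eta|x|^2/2$ on $\mathbb B$, which implies $\psi(h^*)-\psi(h)\le(v^*-\bar v)^\top(h^*-h)$. Hence
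$$R(h)\le\Big(\frac2\lambda+\frac4{\lambda^2}\Big)|\bar v-v^*|^2\le\frac6{\eta\lambda}|\bar v-v^*|^2.\tag{7}$$

**Step 3: change of measure.** Put
$$a=\frac{66L}{\eta\lambda},\qquad k=\Big\lceil\frac{2a}{\eta T}\Big\rceil\le K .$$
Let $\mathbb P$ be the law of the retained points $(z,x_1,\dots,x_d)$ in the first $k$ steps of the ascent. Let $\mathbb Q$ be their law when every call $\mathrm{Grad}(h_{j-1})$ is replaced by $\mathrm{Grad}(h^*)$. In both cases $h_j$ is the same function of these points.

Under $\mathbb Q$, the $v_j$ are independent with mean $v^*$. By (3) and (7), $\mathbb E_{\mathbb Q}R(h_j)\le a/j$ for $j\ge1$. By Markov's inequality, the event $\mathcal E=\{R(h_k)\le\eta T\}$ has $\mathbb Q(\mathcal E)\ge1/2$.

The chain rule for relative entropy, together with (5) and (6), gives
$$\begin{aligned}\mathrm{KL}(\mathbb Q\|\mathbb P)&\le\sum_{j=0}^{k-1}\mathbb E_{\mathbb Q}R(h_j)\le12L+\int_0^{2a/(\eta T)}\min\Big\{\frac{7\lambda T}\eta,\frac as\Big\}\,ds\\&=12L+\frac{66L}{\eta\lambda}\Big(1+\log\frac{14\lambda}{\eta^2}\Big).\end{aligned}$$
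The last expression decreases in $\lambda\ge\eta$, so it is at most $CL\eta^{-2}\log(2/\eta)$.

The data processing inequality gives $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Thus $\mathbb P(\mathcal E)$ satisfies the claimed lower bound. On $\mathcal E$, inequality (4) yields
$$\log F(h_k)\ge\Phi(h^*)-\eta T\ge\max_{\mathbb B}\log F-2\eta T .\qquad∎$$

### A.3 Proof of Theorem 1

It suffices to treat $\eta\le1/4$ and to lose a factor $e^{C\eta T}$, where $T=1+t^2$. The theorem then follows by dividing $\eta$ by a constant. Put $\Lambda=t^2+\log(nd/\eta)$.

**Normalization.** Draw $\theta'\sim\mathcal U$, and assume that the event of Lemma 1(b) holds. If $\tilde D(\theta')=0$, then $D\equiv0$, and we return zero and any location. Otherwise let
$$f=\frac{\tilde D}{2\Gamma\tilde D(\theta')} .$$
By Lemma 1, $0\le f\le1$ and $\mathbb E_{\mathcal U}f\ge\rho:=1/(8\Gamma^2)$. Define $p$ from $f$ as in Lemma 2, and let $p^*=\max_\epsilon p(\kappa\epsilon)\ge\rho$.

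Call a location $\epsilon$ *good* if $p(\kappa\epsilon)\ge e^{-7\eta T}p^*$. We describe a trial that runs in expected time $e^{C\Lambda}$ and produces a list of locations. The list contains a good location with probability at least
$$q:=\exp\big(-C\Lambda\eta^{-2}\log(2/\eta)\big).$$

**The case $d<t^2/\eta$.** Draw $\epsilon\sim\mathcal U$. The sphere is covered by at most $(3/\eta)^d$ caps of radius $\eta$. Hence $\epsilon$ is within $\eta$ of a fixed maximizer with probability at least $(\eta/3)^d\ge q$. Since $\kappa\eta^2\le\eta^{3/2}t^2$, Lemma 2(c) shows that it is then good.

**The case $d\ge t^2/\eta$.** Define
$$\Sigma=\{x:\sqrt d-\eta\le|x|\le\sqrt d\},\qquad w(x)=f(x/|x|)\,\mathbf 1_\Sigma(x).$$
By Stirling's formula, the density of $|g|$ is bounded below by a universal constant on $[\sqrt d-\frac14,\sqrt d]$. Thus $\sigma:=\mathbb P(g\in\Sigma)\ge\eta/C$.

We have $F(h)=e^{-|h|^2/2}\,\mathbb E[w(g)e^{h^\top g}]$. For $g\in\Sigma$ and $h\in\mathbb B$, replacing $g$ by $\sqrt d\,g/|g|$ changes $h^\top g$ by at most $t\eta$. Since $|g|$ and $g/|g|$ are independent, Lemma 2(a) gives
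$$\big|\log F(h)-\log\big(\sigma\,p(\sqrt d\,h)\big)\big|\le t\eta+\frac{t^4}{4d}\le\eta T\qquad(h\in\mathbb B).\tag{8}$$

The Cauchy-Schwarz inequality gives $F(0)^2\le F(h)e^{|h|^2}$, and $F(0)\ge\sigma\rho$. So Theorem 2 applies with $L=C\Lambda$. Run the ascent. With the probability stated in that theorem, (8) shows that some iterate $h$ satisfies
$$p(\sqrt d\,h)\ge e^{-4\eta T}p^* .$$

This iterate may correspond to a concentration smaller than $\kappa$. To correct that, write each iterate as $h=|h|\epsilon$ with $\epsilon$ a unit vector. Draw $\phi$ uniformly from $[0,\pi]$ and $\omega$ as in Lemma 2(b), and add $\epsilon'=\epsilon\cos\phi+\omega\sin\phi$ to the list.

Consider the successful iterate. With probability at least $\min\{1,\eta/(\pi\kappa)\}$, the angle $\phi$ is within $\eta/\kappa$ of the angle given by Lemma 2(b). By Lemma 2(c), we then have
$$\bar p:=\mathbb E_\omega\,p(\kappa\epsilon')\ge e^{-5\eta T}p^* .$$
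Since $p\le1$, the inequality $p(\kappa\epsilon')\ge(1-\eta)\bar p$ holds with probability at least $\eta\bar p$ over $\omega$. It implies that $\epsilon'$ is good. The last two probabilities are at least $e^{-C\Lambda}$, so the trial succeeds with probability at least $q$.

**Selection.** Run $\lceil5/q\rceil$ independent trials. With probability at least $0.99$, some listed location is good. Estimate $p(\kappa\epsilon)$ at every listed location by averaging $f$ over vMF samples. By Hoeffding's inequality, $e^{C\Lambda}$ samples per location make all errors at most $e_0:=\eta\rho e^{-7T}$ with probability at least $0.99$.

Let $\hat\epsilon$ be the location with the largest estimate $\hat p$. Then
$$(1-2\eta)e^{-7\eta T}p^*\le\hat p-e_0\le p(\kappa\hat\epsilon).$$
Return $\hat\epsilon$ and $\hat S=2\Gamma\tilde D(\theta')(\hat p-e_0)/(1+\eta)$. Lemma 1(a) gives the required inequalities.

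The expected running time is at most
$$\exp\big(C\Lambda\eta^{-2}\log(2/\eta)\big)\le(nd\,e^{t^2})^{C/\eta^3}.$$
We stop the algorithm at $100$ times this bound. Normalization, the trials, estimation and the time limit each fail with probability at most $0.01$. ∎

**Remark on precision.** For rational input, $\tilde D$ is a minimum of polynomials in $\theta$ whose coefficients have polynomial bit length. By (1), $J_\theta$ is concave and is minimized at a permutation. The proof of Lemma 1(b) then shows that $\max D$ is either zero or at least $2^{-\mathrm{poly}}$, so $f$ is $2^{\mathrm{poly}}$-Lipschitz. Each acceptance or shell test compares such a quantity, or a constant, with a variable of bounded density. A number of bits polynomial in the input length and in the logarithm of the running time therefore suffices.

### A.4 Clouds built from linear equations

We need a one-dimensional form of the comparison between $W_2$ and $\dot H^{-1}$ from [18].

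**Lemma 3.** *Suppose that two probability measures are supported on a bounded interval, and that both dominate $c$ times Lebesgue measure on it. If $F_1,F_2$ are their distribution functions, then $W_2^2\le c^{-1}\int(F_1-F_2)^2$.*

*Proof.* Let $q_1,q_2$ be the quantile functions. If $q_1(u)<x<q_2(u)$, then
$$F_1(x)\ge u+c(x-q_1(u)),\qquad F_2(x)\le u-c(q_2(u)-x).$$
Thus $|F_1(x)-F_2(x)|\ge c|q_1(u)-q_2(u)|$. The same holds with the indices exchanged. Integrate this inequality over the points $(x,u)$ between the graphs of $F_1$ and $F_2$. The left side gives $\int(F_1-F_2)^2$, and the right side gives $cW_2^2$. ∎

**The population measures.** Let $(a,b)\in\{0,1\}^m\times\{0,1\}$ be a random equation whose *bias*
$$B(x):=\mathbb E(-1)^{b+a^\top x},\qquad x\in\{0,1\}^m,$$
is non-negative. Put $B^*=\max B$ and $r=m+1$, and index the coordinates of $\mathbb R^d$ from zero. With independent uniform signs $\sigma_i$, let $\mu^\circ$ and $\nu^\circ$ be the respective laws of
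$$(\sigma_0b,\ \sigma_1a_1,\dots,\sigma_ma_m,0,\dots,0)\quad\text{and}\quad(\sigma_0(1-b),\ \sigma_1a_1,\dots,\sigma_ma_m,0,\dots,0).$$
The difference of their characteristic functions at $\xi$ is $(1-\cos\xi_0)H(\xi)$, where
$$H(\xi)=\mathbb E\Big[(-1)^b\prod_{i=1}^m(\cos\xi_i)^{a_i}\Big]=\sum_{x\in\{0,1\}^m}B(x)\prod_{i=1}^m\frac{1+(-1)^{x_i}\cos\xi_i}2.\tag{9}$$
To verify the second equality, average $B(x)$ over independent bits with $\mathbb E(-1)^{x_i}=\cos\xi_i$. In particular, $0\le H\le B^*$.

Let $\Psi_\theta$ be the difference of the distribution functions of $\theta\sharp\mu^\circ$ and $\theta\sharp\nu^\circ$. Integration by parts shows that its Fourier transform at $s$ has modulus $(1-\cos s\theta_0)H(s\theta)/|s|$. Consequently, for $s>0$,
$$\int|\Psi_\theta|\ge\frac{(1-\cos s\theta_0)H(s\theta)}s.\tag{10}$$
By Plancherel's identity and $\int_{\mathbb R}(1-\cos s)^2s^{-2}ds=\pi$,
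$$\mathcal I(\theta):=\int\Psi_\theta^2=\frac1{2\pi}\int_{\mathbb R}\frac{(1-\cos s\theta_0)^2H(s\theta)^2}{s^2}\,ds\le\frac{|\theta_0|}2(B^*)^2.\tag{11}$$

**The clouds.** Let $n$ be a multiple of $4r$. The cloud $\mu$ has two parts:

- $n/4$ independent samples from $\mu^\circ$, together with their negatives;
- the midpoints of $n/(2r)$ equal subintervals of each segment $[-r,r]e_i$, for $0\le i\le m$, where $e_i$ is the $i$-th basis vector.

We call the second part the *background*. The cloud $\nu$ is built in the same way from $\nu^\circ$, with the same background.

**Lemma 4.** *Let $A\ge1$ and $d\ge\max\{10A^2r,\log n\}$. With probability at least $0.99$, the following hold for all $\beta\in[0,1]$.*

*(a) For every unit vector $\theta$, we have $D(\theta)\le Cd^6(\mathcal I(\theta)+1/n)$.*

*(b) For every $\kappa\ge10A\sqrt{rd}$,*
$$\sqrt{\mathrm{SSFG}(\kappa)}\ge\frac{B^*e^{-m/(4A^2)}}{18d}-\frac{Cd}{\sqrt n}.$$

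*Proof.* Define $\hat\Psi_\theta$ like $\Psi_\theta$, using the two symmetrized samples. Half-spaces in $\mathbb R^r$ have VC dimension $r+1$, and $\mu^\circ,\nu^\circ$ are symmetric. By the VC inequality, with probability at least $0.99$,
$$\sup_\theta\|\hat\Psi_\theta-\Psi_\theta\|_\infty\le C\sqrt{r/n}.\tag{12}$$
Assume (12), and write $W(\theta)=W_2(\theta\sharp\mu,\theta\sharp\nu)$. All projected measures are centered and supported in $[-r\vartheta,r\vartheta]$, where $\vartheta=\max_{0\le i\le m}|\theta_i|\le1$.

We first show that
$$\theta_0^2\,W(\theta)^2\le D(\theta)\le33r^2\,W(\theta)^2.\tag{13}$$
For the upper bound, use the monotone coupling in (1). It has $U=W^2$, $V\le4r^2$, $Z\le4r^2U$ and $\Delta_2^2\le UV$.

For the lower bound, the symmetry of $\nu$ implies that every coupling has both $U\ge W^2$ and $V\ge W^2$. Hence $2UV\ge SW^2$, and $D\ge\min(1,S)W^2$. The background on $[-r,r]e_0$ contributes at least $r\theta_0^2/8$ to each projected variance. So $S\ge r\theta_0^2/2\ge\theta_0^2$, which proves (13).

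(a) We may assume $\vartheta>0$. Replace the background by the uniform measure on the same segments. This moves mass by at most $2r^2/n$.

After the replacement, both projected measures dominate $1/(4r^2)$ times Lebesgue measure on $[-r\vartheta,r\vartheta]$, because of the segment with $|\theta_i|=\vartheta$. Their distribution functions differ by $\hat\Psi_\theta/2$. Lemma 3, the triangle inequality and (12) give
$$W(\theta)^2\le C\big(r^2\mathcal I(\theta)+r^4/n\big).$$
Now apply (13) and $r\le d$.

(b) The backgrounds cancel in the distribution functions. Since $W_2\ge W_1$, (12) gives
$$W(\theta)\ge\frac12\int|\hat\Psi_\theta|\ge\frac12\int|\Psi_\theta|-\frac{Cr^{3/2}}{\sqrt n}.\tag{14}$$
Let $x^*$ maximize $B$, and put
$$h=A\pi(1,x^*,0,\dots,0),\qquad z=h+g,\qquad\theta=z/|z| .$$
Then $|h|\le A\pi\sqrt r\le\sqrt d$. Given $|z|$, the direction $\theta$ is vMF with concentration $|h||z|$. This concentration is at most $\kappa$ when $|z|\le3\sqrt d$. By Lemma 2(b),
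$$\mathrm{SSFG}(\kappa)\ge\mathbb E[D(\theta)\mathbf 1_{\mathcal E}],\qquad\mathcal E:=\{|z|\le3\sqrt d,\ |g_0|\le1\}.$$

On $\mathcal E$ we have $\theta_0\ge2/(3\sqrt d)$ and $1-\cos(z_0/A)\ge1$. Use (10) with $s=|z|/A\le3\sqrt d$, and then (13) and (14). On $\mathcal E$, this gives
$$\sqrt{D(\theta)}\ge\frac{H(z/A)}{9d}-\frac{Cd}{\sqrt n}.$$

All terms of the sum in (9) are non-negative. Keeping only the term of $x^*$,
$$\mathbb E\,H(z/A)\ge B^*\prod_{i=1}^m\mathbb E\,\frac{1+\cos(g_i/A)}2=B^*\Big(\frac{1+e^{-1/(2A^2)}}2\Big)^m\ge B^*e^{-m/(4A^2)} .$$
The variable $H(z/A)$ lies in $[0,1]$ and is independent of $g_0$. Also $\mathbb P(|g_0|\le1)\ge1/2$, and
$$\mathbb P(|z|>3\sqrt d)\le\mathbb P(|g|>2\sqrt d)\le e^{-d/2}\le n^{-1/2}.$$
Hence $\mathbb E[H(z/A)\mathbf 1_{\mathcal E}]\ge\frac12B^*e^{-m/(4A^2)}-n^{-1/2}$. The claim follows from $\sqrt{\mathbb E[D\mathbf 1_{\mathcal E}]}\ge\mathbb E[\sqrt D\,\mathbf 1_{\mathcal E}]$. ∎

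### A.5 Proof of Theorem 3

**The reduction.** Take an instance of $\mathrm{LIN}(c,s)$ with $m$ variables. Put $\alpha=\log c/\log s\in(0,1)$, and fix $\zeta>0$ with $\alpha+2\zeta<1$. In each part of the theorem we will set $d=m^3$ and choose $n$ and $A$ so that, for large $m$, the hypotheses of Lemma 4 hold and
$$d\le(\log n)^{O(1)},\qquad\frac m{2A^2}\le\zeta\log n,\qquad\tau(n)\log n\ge100A^2r.\tag{15}$$

Consider a random equation that is $0=0$ with probability $1/2$, and is otherwise a uniformly chosen equation of the instance. Its bias is $\mathrm{val}(x)$. Let $(a,b)$ be the sum over $\mathbb F_2$ of
$$k=\Big\lceil\frac{\log n}{2\log(1/s)}\Big\rceil$$
independent such equations. Then $B=\mathrm{val}^k\ge0$. Build the clouds of Appendix A.4. This takes time polynomial in $n$ and the instance size, and the coordinates are rationals with $O(\log n)$ bits.

If $\max\mathrm{val}\le s$, then $B^*\le n^{-1/2}$. By (11) and Lemma 4(a),
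$$\mathrm{SSFG}(\kappa)\le\max D\le n^{-1+o(1)} .$$
If $\max\mathrm{val}\ge c$, then $B^*\ge c\,n^{-\alpha/2}$. The last condition in (15) ensures $\kappa\ge10A\sqrt{rd}$, so Lemma 4(b) gives
$$\mathrm{SSFG}(\kappa)\ge n^{-\alpha-\zeta-o(1)} .$$

Suppose that a polynomial-time algorithm approximates SSFG within $n^{1-\alpha-2\zeta}$. Comparing its output with $n^{-1+\zeta/2}$ decides the instance with probability at least $0.99\cdot\frac23>\frac12$. The time is $n^{O(1)}\mathrm{poly}(N)$, with an exponent that depends only on the algorithm. It remains to choose the parameters. By adding unused variables, we may assume $m\ge N$.

**Part (a).** Use Fact 1(a), and let $\zeta=(1-\alpha)/4$ and $c_0=(1-\alpha)/2$. Fix $\iota\in(0,1)$. Let $n$ be a multiple of $4r$ with $\log n=(1+o(1))\iota m$, and let $A^2=1/(\zeta\iota)$.

The first two conditions in (15) hold for large $m$. The third only requires $\tau(n)$ to exceed a constant, so it also holds for large $m$. We thus solve 3SAT in time $2^{O(\iota N)}$, where the implied constant does not depend on $\iota$. Since $\iota$ is arbitrary, this contradicts randomized ETH.

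**Part (b).** Use Fact 1(b) with $c$ so close to one that $\alpha\le\delta/4$, and let $\zeta=\delta/4$. Fix $\iota\in(0,1)$ with $(1-\iota)(1+\gamma)>1+\iota$. Let $n$ be a multiple of $4r$ with $\log n=(1+o(1))m^{1-\iota}$, and let $A^2=m^\iota/\zeta$.

Then $100A^2r=O(m^{1+\iota})=o((\log n)^{1+\gamma})$, so (15) holds for large $m$. Since $1-\alpha-2\zeta>1-\delta$, an approximation within $n^{1-\delta}$ solves 3SAT in time $\exp(O(m^{1-\iota}))=2^{o(N)}$. This again contradicts randomized ETH. ∎

### A.6 Proof of Theorem 4

(a) The first inequality is in Lemma 2(b). Let $\ell=\log(2\Gamma)\le C\log(nd)$, so that $\max D\le e^\ell\,\mathrm{SFG}$ by Lemma 1(b). Since $M\ge1$, Hölder's inequality and Lemma 2(a) give, for every $q>1$,
$$\mathbb E_{\mathrm{vMF}(\epsilon,\kappa)}D\le\|D\|_{L^{q/(q-1)}(\mathcal U)}\,M(q\kappa\epsilon)^{1/q}\le e^{\ell/q+qt^2/2}\,\mathrm{SFG}.$$
If $t<\sqrt{2\ell}$, the choice $q=\sqrt{2\ell}/t$ gives the factor $e^{t\sqrt{2\ell}}$. Otherwise $e^\ell\le e^{t\sqrt{2\ell}}$, and the bound on $\max D$ suffices.

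(b) Let $a$ be uniform on $\{0,1\}^m$, and let $b=\sum_ia_i\bmod2$. Then $B$ is the indicator of the all-ones vector. Hence $B^*=1$ and $H(\xi)=\prod_{i=1}^m\sin^2(\xi_i/2)$. Take
$$n=4r2^m,\qquad d=m^3,\qquad A^2=2/\delta .$$
For large $m$, fix clouds that satisfy the conclusions of Lemma 4.

The integral in (11) is homogeneous of degree one in $\theta$. For every $s$, we have $\mathbb E\sin^4(sg_1/2)\le\mathbb E\sin^2(sg_1/2)\le1/2$. The coordinates of $g$ are independent and $\mathbb E|g|\ge1$, so
$$\mathbb E_{\mathcal U}\mathcal I=\frac{\mathbb E\,\mathcal I(g)}{\mathbb E|g|}\le2^{-m}\,\frac{\mathbb E|g_0|}2\le\frac{4r}n .$$
Lemma 4(a) now gives $\mathrm{SFG}\le n^{-1+o(1)}$.

Since $r\le2\log n$, the assumption on $\kappa$ implies $\kappa\ge10A\sqrt{rd}$. Also $e^{-m/(2A^2)}\ge n^{-\delta/2}$. By Lemma 4(b), $\mathrm{SSFG}(\kappa)\ge n^{-\delta/2-o(1)}$. Part (a) then shows that $\mathrm{SFG}>0$, and the ratio exceeds $n^{1-\delta}$ for all large $m$. ∎
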